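\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Resolution and Reliability Limits for the\\ Noisy Adaptive 20 Questions Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive search for a target in $[0,1]^d$ when the responses take finitely many values and the noise is a pointwise Lipschitz, not necessarily monotone, function of the query size. We prove matching achievability and converse bounds in three regimes. First, suppose that the channel either has bounded likelihood ratios or has, at some query size, a response that rules out one answer. With $l$ queries on average and a fixed excess-resolution probability $\varepsilon\in(0,1)$, the optimal resolution satisfies $-d\log\delta^*=\frac{lC}{1-\varepsilon}-\frac{C}{C_1}\log l+O(1)$, where $C>0$ and $C_1$ are the largest capacity and the largest divergence over all query sizes. This sharpens the achievability bound of Zhou and Hero (ISIT 2021), whose leading coefficient can be strictly smaller. Second, for Lipschitz channels with bounded likelihood ratios, we give a single-letter formula for the optimal resolution decay rate when $\varepsilon$ is exponentially small. It agrees with Burnashev's straight line near capacity but can lie strictly below it elsewhere. Third, for the binary symmetric channel whose crossover probability is $\nu\in(0,1/2]$ times the query size, the optimal excess-resolution probability at each positive rate below capacity is $\exp(-Fl^2+o(l^2))$, with an explicit constant $F$.
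\end{abstract}

\section{Introduction}
In the noisy 20 questions problem \cite{renyi,jedynak}, a player locates a target by asking an oracle whether it lies in sets of the player's choice, and the answers arrive through a noisy channel. The basic question is how accurately the target can be located with a given number of queries and a given probability of failure.

A procedure is adaptive if its queries and its stopping decision may use earlier responses. The noise is measurement-dependent \cite{kaspi} if the channel varies with the size of the query set. Without this dependence, adaptive search is essentially variable-length coding with feedback. Burnashev \cite{burnashev} found the error exponent $C_1(1-R/C)$ of such codes at rate $R$, and Polyanskiy, Poor and Verd\'u \cite{ppv} found their rate $C/(1-\varepsilon)$ at a fixed error probability $\varepsilon$. For $C_1<\infty$, the second-order term at average length $l$ is $-(C/C_1)\log l+o(\log l)$. Its achievability is due to Yavas and Tan \cite{yavastan} (see also \cite{yang} for binary channels), and its converse to Yavas \cite{yavas}.

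With measurement-dependent noise, a query selects both the channel input and the channel. For a one-dimensional target and channels that do not get worse as the query shrinks, Kaspi, Shayevitz and Javidi \cite{kaspi} attained the capacity of the channel at size zero, with a straight-line tradeoff between rate and reliability. Related bounds appear in \cite{nj}. Chiu and Javidi \cite{chiu} attained this tradeoff for monotone binary symmetric channels (BSCs) by sorted posterior matching. For general finite-output channels and a $d$-dimensional target, Zhou and Hero \cite[Theorem 2]{zh}, extending \cite{zhj}, showed that the optimal resolution satisfies
\begin{equation}\label{zh}
-d\log\delta_{\rm a}^*(l,d,\varepsilon)\ge \frac{lC_f}{1-\varepsilon}+O(\log l).
\end{equation}
Here $C_f$ is the largest mutual information obtainable when the probability of the answer ``yes'' equals the query size. They observed that neither their procedure nor sorted posterior matching dominates the other, and they left the converse and the exact limit open. The recent privacy-constrained bound of Sun and Zhou \cite{sun} is also an achievability result with leading coefficient $C_f/(1-\varepsilon)$.

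This paper determines the limit under the channel conditions of Section \ref{sec:channel}, none of which involves monotonicity. Our procedures pad each query with locations that have already become unlikely. This decouples the size of a query from the probability that it contains the target. Theorem \ref{thm1} replaces \eqref{zh}, for fixed $\varepsilon\in(0,1)$, by an equality with a bounded remainder. Padding has a price when $\varepsilon$ is exponentially small, because the locations used for padding must themselves be ruled out. Theorem \ref{thm2} identifies this price for Lipschitz channels with bounded likelihood ratios, through a constraint that is redundant in channel coding. Theorem \ref{thm3} treats the BSC of \cite{zhj} whose crossover probability is proportional to the query size and at most $1/2$. There the logarithm of the optimal excess-resolution probability is quadratic in $l$.

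\section{Problem Formulation}
\subsection*{Notation}
Logarithms are natural, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ and $\chi^2(\cdot\|\cdot)$ are the Kullback--Leibler and chi-square divergences. We write $|\calA|$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm on $\mathbb{R}^d$. Vectors are compared coordinatewise. The letters $K$ and $\kappa$ denote positive constants that depend only on the channel and on $d$, and may change from line to line.

\subsection{Noisy 20 Questions Problem}
The target $S\in[0,1]^d$ has an arbitrary density. At time $t$ the player chooses a measurable set $\calA_t\subseteq[0,1]^d$ of size $a_t=|\calA_t|$. The true answer is $X_t=\one\{S\in\calA_t\}$. Given the target and the past, the response $Y_t$ has distribution $W_{X_t}^{a_t}$ on a finite alphabet. In the notation of \cite{zh}, $W_x^a=P_{Y|X}^{f(a)}(\cdot|x)$.

\subsection{The Measurement-Dependent Channel}\label{sec:channel}
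We always assume that $W_0^a\ne W_1^a$ for some $a$, and that for each $a\in[0,1]$ there is $c(a)<\infty$ with
\begin{equation}\label{cont}
\|W_x^{a'}-W_x^a\|_1\le c(a)|a'-a|\qquad\text{for all }a'\in[0,1],\ x\in\{0,1\}.
\end{equation}

\begin{definition}
The channel is \emph{Lipschitz} if $c(a)$ can be taken constant. It is \emph{regular} if there is $b<\infty$ with $W_x^a(y)\le e^bW_{1-x}^a(y)$ for all $(a,x,y)$. It is \emph{singular} if $W_x^a(y)>0=W_{1-x}^a(y)$ for some $(a,x,y)$.
\end{definition}

A binary symmetric, erasure or Z-channel whose parameter is a Lipschitz function of $a$ is Lipschitz, and it is regular or singular. The hypotheses of \cite{zh} are that $f$ is Lipschitz and that, for each $q$, the entries of $\log(P_{Y|X}^q/P_{Y|X}^{q\pm\xi})$ are at most a multiple of $\xi$ in absolute value for $0<\xi<\min\{q,1-q\}$. When $f$ takes values in $(0,1)$, these hypotheses imply \eqref{cont}. Taking $q=1/2$ then shows that each transition probability is identically zero or bounded away from zero, so the channel is again regular or singular.

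\subsection{Adaptive Query Procedures}
The following definition is that of \cite{zh}, with the player's randomness made explicit.

\begin{definition}
An $(l,d,\delta,\varepsilon)$-procedure consists of a random seed $\Omega$ independent of $S$, queries $\calA_t$ determined measurably by $(\Omega,Y^{t-1})$, a stopping time $\tau\ge0$ of $(\Omega,Y^t)_{t\ge0}$, and an estimate $\hat S$ determined by $(\Omega,Y^\tau)$. For every density of $S$, it must satisfy $\E[\tau]\le l$ and $\Pr\{\|\hat S-S\|>\delta\}\le\varepsilon$.
\end{definition}

We write $\delta_{\rm a}^*(l,d,\varepsilon)$, $l^*(d,\delta,\varepsilon)$ and $\varepsilon^*(l,d,\delta)$ for the infimum of the remaining parameter over all procedures.

\section{Main Results}
\subsection{Preliminaries}
For $a,p\in[0,1]$ and $x\in\{0,1\}$, let $W_p^a=pW_1^a+(1-p)W_0^a$ and
\begin{align*}
I(a,p)&=pD(W_1^a\|W_p^a)+(1-p)D(W_0^a\|W_p^a), & C&=\max_{a,p}I(a,p),\\
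D_x(a)&=D(W_x^a\|W_{1-x}^a), & C_1&=\max_{a,x}D_x(a).
\end{align*}
The constant $C_1$ is finite for regular channels and infinite for singular ones. In both cases the maximum is attained. Fix maximizers $(a_{\rm s},p_{\rm s})$ for $C$ and $(a_{\rm c},x_{\rm c})$ for $C_1$, and fix $a_{\rm w}\in(0,1)$ with $W_0^{a_{\rm w}}\ne W_1^{a_{\rm w}}$. The constant in \eqref{zh} is $C_f=\max_aI(a,a)\le C$.

For a regular channel, define also
\[
J(a,p)=p(1-a)D_1(a)+(1-p)aD_0(a),\qquad E_0=\max_{a,x}J(a,x).
\]
Let $\calR\subset\mathbb{R}^3$ be the convex hull of all the vectors
\begin{equation}\label{modes}
\big(I(a,p),\,0,\,J(a,p)\big)\quad\text{and}\quad\big(0,\,D_x(a),\,J(a,x)\big).
\end{equation}
This set is compact and contains a strictly positive vector. For $L,\Lambda\ge0$ put
\begin{equation}\label{T}
T(L,\Lambda)=\min\{t\ge0:\ tv\ge(L,\Lambda,L+\Lambda)\text{ for some }v\in\calR\}.
\end{equation}
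The function $T$ is nondecreasing, positively homogeneous and subadditive.

From now on $L=d\log(1/\delta)$ and $\Lambda=\log(1/\varepsilon)$. Our first two procedures cut the cube into $M=\lceil1/(2\delta)\rceil^d$ equal cubic cells and output the center of a cell. They form a query by giving each cell a binary label and taking the union of the cells labelled $1$. Random labels are drawn independently. For a distribution $\pi$ on $M$ elements, let
\[
r=1-\max_m\pi_m,\qquad B=\sum_m\sqrt{\pi_m/M}.
\]
A cell is \emph{heavy} if $\pi_m\ge1/M$ and \emph{light} otherwise.

\subsection{Main Results and Discussions}
\begin{algorithm}[t]
\caption{Sequential query procedure with padding}\label{alg1}
Fix a small constant $\bar B\in(0,1/4]$. Start from the uniform distribution $\pi$ on the cells and repeat the following steps.
\begin{enumerate}
\item If $r\le1/L$, stop and output the most likely cell. Do the same if $r<1/2$ and $B>L^{-3}$ (an \emph{abort}).
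\item If $r\ge1/2$, form a \emph{search query}. When $B>\bar B$, label all cells by $\Bern(a_{\rm w})$. When $B\le\bar B$, label heavy cells by $\Bern(p_{\rm s})$ and light cells by $\Bern(a_{\rm s})$.
\item If $r<1/2$, form a \emph{confirmation query}. Label the most likely cell by $x_{\rm c}$, the other heavy cells by $1-x_{\rm c}$, and light cells by $\Bern(a_{\rm c})$.
\item Pose the query and update $\pi$ by Bayes' rule, using the actual size of the query.
\end{enumerate}
\end{algorithm}

We begin with a fixed excess-resolution probability.

\begin{theorem}\label{thm1}
Let the channel satisfy \eqref{cont} and be regular or singular. For every $d\in\mathbb{N}$ and $\varepsilon\in(0,1)$, as $l\to\infty$,
\[
-\log\delta_{\rm a}^*(l,d,\varepsilon)=\frac{lC}{d(1-\varepsilon)}-\frac{C}{dC_1}\log l+O(1),
\]
where $1/C_1=0$ for a singular channel.
\end{theorem}

Achievability is proved in Appendix \ref{app:ach1} and the converse in Appendix \ref{app:conv}. The procedure is Algorithm \ref{alg1}, combined with the termination strategy of \cite{ppv,zh}, which poses no query at all with probability close to $\varepsilon$. The division into search and confirmation goes back to \cite{burnashev}. The queries for $B>\bar B$ are those of \cite{zh}, and concentrating on the likely cells is the idea behind \cite{chiu}.

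We make two remarks. First, \eqref{zh} has the correct leading term exactly when $I$ has a maximizer on the diagonal $a=p$. Second, $C$ and $C_1$ may come from different query sizes. For a measurement-independent channel, the coefficient of $\log l$ is the one found in \cite{yavastan,yavas}.

\begin{algorithm}[t]
\caption{One round of the three-stage query procedure with padding}\label{alg2}
The parameters are integers $k,n_1,n_2$, a distribution $\mu_1$ of pairs $(a,p)$, a distribution $\mu_2$ of pairs $(a,x)$, and $\varepsilon_1>0$. Permute the cells uniformly at random and group them into $k$ blocks of at most $\lceil M/k\rceil$ cells each.
\begin{itemize}
\item \emph{Stage 0.} Select a block by the queries of Lemma \ref{lem:loc} in Appendix \ref{app:aux}.
\item \emph{Stage 1.} Pose $n_1$ queries. For each, draw $(a,p)\sim\mu_1$, label the cells of the selected block by $\Bern(p)$, and give each other block a single $\Bern(a)$ label. Then select the most likely cell of the selected block.
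\item \emph{Stage 2.} Pose $n_2$ queries. For each, draw $(a,x)\sim\mu_2$, label the selected cell by $x$ and the rest of its block by $1-x$, and give each other block a single $\Bern(a)$ label.
\end{itemize}
Accept the selected cell if its posterior probability, computed from the uniform prior and this round alone, is at least $1-\varepsilon_1$. Otherwise start a new round.
\end{algorithm}

The next result is uniform in $\varepsilon$, down to probabilities that are doubly exponentially small in $L$.

\begin{theorem}\label{thm2}
Let the channel be regular and Lipschitz. There are $K,\delta_0>0$ such that, for all $\delta\le\delta_0$ and $\exp(-\delta^{-d})\le\varepsilon<1$,
\[
-K\le l^*(d,\delta,\varepsilon)-(1-\varepsilon)\,T(L,\Lambda)\le K\sqrt{(L+\Lambda)\log(L+\Lambda)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let the channel be regular and Lipschitz. For $0<E<E_0$, let $R(E)$ be the unique solution of $T(R,E)=1$. Then
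\[
-d\log\delta_{\rm a}^*(l,d,e^{-lE})=lR(E)+O(\sqrt{l\log l}).
\]
Moreover $R(E)\le C(1-E/C_1)$, with equality for all sufficiently small $E$. Equality holds on all of $(0,E_0)$ if and only if $D_1(0)=C_1$ or $D_0(1)=C_1$.
\end{corollary}

The converse is proved in Appendix \ref{app:conv}, and achievability and the corollary in Appendix \ref{app:ach2}. Algorithm \ref{alg2} adds padding to the three-phase procedure of \cite{kaspi}, which builds on the Yamamoto--Itoh scheme \cite{yi}.

The three coordinates in \eqref{T} can be read as follows. The player needs $L$ nats to find a candidate cell, and $\Lambda$ nats of evidence against its closest rivals. These two requirements give Burnashev's line. The player also needs $L+\Lambda$ nats of evidence against a \emph{typical} location, since there are about $e^L$ cells. A query of size $a$ contains a uniformly drawn location with probability $a$, however it is designed. This evidence therefore accrues at rate $J(a,p)$.

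Our last result concerns noise that vanishes with the query size. Let
\[
\phi(z)=\log(1+e^z),\qquad\Gamma(z)=\int_z^\infty\frac{dw}{\phi(w)^2}.
\]
For $\zeta,s>0$, let $(u,z)\in(0,\infty)^2$ be the unique solution of $\zeta=uz/\phi(z)$ and $s=u\Gamma(z)$, and put
\begin{equation}\label{F}
F(\zeta,s)=\frac{u^2}{2}\Big(\Gamma(z)+\frac{z}{\phi(z)^2}\Big).
\end{equation}

\begin{theorem}\label{thm3}
Consider the BSC with crossover probability $\nu a$, where $0<\nu\le1/2$. For every $d\in\mathbb{N}$ and $0<R<\log2$,
\[
\lim_{l\to\infty}\frac1{l^2}\log\frac1{\varepsilon^*(l,d,e^{-lR/d})}=F\Big(R,\,1-\frac R{\log2}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:quad}. The limit does not depend on $\nu$, and it tends to $1/(2\Gamma(0))\approx0.25$ as $R\to0$. The procedure that attains it keeps refining the location far beyond the required resolution, because a ``yes'' to a smaller query is stronger evidence.

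\subsection{Comparisons over a Measurement-Dependent BSC}
Consider a BSC whose crossover probability is a Lipschitz function of $a$ with values in $[0,1/2]$ and minimum $q<1/2$. Then $C=\log2-h(q)$ and $C_1=(1-2q)\log\frac{1-q}q$, wherever the minimum occurs. In the following examples $q=0.05$, so $C\approx0.495$ and $C_1\approx2.65$.

The crossover probability $0.05+0.15a$ is simulated in \cite{zh}, and it has $C_f\approx0.335$. The rate $C$ was already attainable here by \cite{kaspi,chiu}. Theorem \ref{thm1} gives the optimal resolution itself, up to a constant factor.

For the crossover probability $0.05+0.6|a-1/4|$, we have $C_f\approx0.390$, while the capacity at size zero, which is the rate of sorted posterior matching, is about $0.193$. Theorem \ref{thm1} improves on both in the leading term.

Finally, take the crossover probability $0.05+0.9s$ with $s=|a-1/2|$. Then
\[
J(a,p)\le(\tfrac12+s)\cdot0.9(1-2s)\log19\le C_1/2,
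\]
with equality throughout at $a=1/2$. Thus $a=1/2$ is best in every coordinate of \eqref{modes}, and
\[
R(E)=\min\{C(1-E/C_1),\ C_1/2-E\}.
\]
The tradeoff has a corner, and its zero-rate exponent is half of Burnashev's.

\section{Conclusion}
For regular and singular channels satisfying \eqref{cont}, we determined the optimal resolution of adaptive querying up to a constant factor at each fixed excess-resolution probability in $(0,1)$. We also found the tradeoff between resolution and reliability for regular Lipschitz channels and for the BSC with crossover probability $\nu a$, $\nu\le1/2$. We have not determined the exact order of the remainder in Theorem \ref{thm2}, or the tradeoff for other singular channels. Our queries are unions of many cells, and it would be useful to know which of these limits can be reached with simpler sets.

\appendices
\section{Auxiliary Results}\label{app:aux}
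For every distribution $Q$,
\begin{equation}\label{gold}
pD(W_1^a\|Q)+(1-p)D(W_0^a\|Q)=I(a,p)+D(W_p^a\|Q).
\end{equation}
Average this over $Q=W_0^a$ and $Q=W_1^a$ with weights $1-a$ and $a$. For a regular channel, this shows that $J\ge I$, with strict inequality where $I>0$.

Let the channel be regular. Any two mixtures $P=W_p^a$ and $Q=W_q^a$ satisfy $Q\le e^bP$. Since $z\log z-z+1\ge(z-1)^2/(2e^b)$ on $[0,e^b]$,
\begin{equation}\label{comp}
\chi^2(Q\|P)\le2e^bD(Q\|P),\qquad D(P\|Q)\le\chi^2(P\|Q)\le2e^{2b}D(Q\|P).
\end{equation}
The function $(s,t)\mapsto s\log(s/t)$ has bounded gradient on the convex cone $e^{-b}t\le s\le e^bt$. Hence
\begin{equation}\label{lip}
\big|D(W_{p'}^{a'}\|W_{q'}^{a'})-D(W_p^a\|W_q^a)\big|\le K\big(c(a)|a'-a|+|p'-p|+|q'-q|\big).
\end{equation}

Now consider any channel, and an index $V$ with $M\ge2$ values and current posterior $\pi$, where $r>0$. A query of size $a$ has true answer $x_m$ when $V=m$. Put
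\[
p=\sum_m\pi_mx_m,\quad p_m=\frac{p-\pi_mx_m}{1-\pi_m},\quad P=W_p^a,\quad P_m=W_{p_m}^a.
\]
Thus $P_m$ is the law of the response given $V\ne m$, the extrinsic distribution of \cite{njw}. Let $g(a)=\|W_1^a-W_0^a\|_1$ and
\begin{equation}\label{theta}
\theta_m=\|W_{x_m}^a-P\|_1=g(a)\sum_j\pi_j\one\{x_j\ne x_m\}.
\end{equation}
Besides $B$, we use the functionals
\[
H=-\sum_m\pi_m\log\pi_m,\qquad G=-\sum_m\log(1-\pi_m),\qquad\Psi=\sum_m(1-\pi_m)\log(1-\pi_m).
\]
They satisfy $M^{-1/2}\le B\le1$, $-1\le\Psi\le0$ and $\log(1/r)\le G\le\log(1/r)+2$. The symbol $\Delta$ denotes the expected change of a functional caused by the response, given $\pi$ and the query.

\begin{lemma}\label{lem:drift}
We have $\Delta H=-I(a,p)$ and
\[
\Delta B\le-\frac18\sum_m\sqrt{\frac{\pi_m}M}\,\theta_m^2,\qquad
\Delta\Psi=\sum_m(1-\pi_m)D(P_m\|P)\ge\frac12\sum_m\frac{\pi_m^2\theta_m^2}{1-\pi_m}.
\]
For a regular channel, $\Delta G=\sum_mD(P\|P_m)$.
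\end{lemma}
\begin{IEEEproof}
The response $y$ multiplies $\pi_m$ by $W_{x_m}^a(y)/P(y)$ and multiplies $1-\pi_m$ by $P_m(y)/P(y)$. Averaging over $y\sim P$ gives the three identities. The bound on $\Delta B$ follows from $\sum_y\sqrt{P(y)Q(y)}\le1-\|P-Q\|_1^2/8$. The bound on $\Delta\Psi$ follows from Pinsker's inequality and
\begin{equation}\label{mix}
(1-\pi_m)(P-P_m)=\pi_m(W_{x_m}^a-P).
\end{equation}
\end{IEEEproof}

\begin{lemma}\label{lem:loc}
Partition the cube into $k$ blocks of measure at most $2/k$, with $k$ sufficiently large. There is a constant $K$ with the following property. After $\lceil K\log k\rceil$ queries in which each block gets an independent $\Bern(a_{\rm w})$ label, the block containing the target has strictly the largest likelihood with probability at least $1-1/k$.
\end{lemma}
\begin{IEEEproof}
The size $a$ of a query satisfies $\E|a-a_{\rm w}|\le k^{-1/2}$. Let $i$ be the true block and let $j\ne i$. By \eqref{cont}, for large $k$,
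\[
\E\sqrt{W_{x_j}^a(Y)/W_{x_i}^a(Y)}\le1-\tfrac18\E\big[\one\{x_j\ne x_i\}g(a)^2\big]\le1-\kappa.
\]
The queries are independent. By Markov's inequality and the union bound, the failure probability after $t$ queries is at most $k(1-\kappa)^t$.
\end{IEEEproof}

\section{Achievability Proof of Theorem \ref{thm1}}\label{app:ach1}
Let $\lambda=L/C+(\log L)/C_1$. Since $l^*$ is monotone in $\delta$, Theorem \ref{thm1} follows by inverting
\begin{equation}\label{goal}
l^*(d,\delta,\varepsilon)=(1-\varepsilon)\lambda+O(1)\qquad(\delta\to0).
\end{equation}
Here we prove the upper bound, taking $L$ large. Note that $L-K\le\log M\le L$.

Algorithm \ref{alg1} is invariant under permutations of the cells, so it performs equally for all targets. We may therefore take the cell $V$ of the target to be uniform. Let $N_{\rm s}$ and $N_{\rm c}$ count the search and confirmation queries, and let $\bar\E$ denote the average over the labels of one query. We sum drifts up to a finite horizon and then remove the horizon by monotone convergence.

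By the definition of $B$, the heavy cells have total measure at most $B$, and the light cells have total posterior probability at most $B$. So if light cells are labelled by $\Bern(\bar a)$, the size $a$ of the query satisfies
\begin{equation}\label{size}
\bar\E|a-\bar a|\le B+M^{-1/2}\le2B.
\end{equation}

\subsection{Search Queries}
In a search query all $\pi_m\le1/2$. If $B\le\bar B$, the heavy cells other than any given $m$ have probability at least $1/4$. By \eqref{cont}, \eqref{theta} and \eqref{size},
\[
\bar\E\theta_m\ge\tfrac14g(a_{\rm s})\min\{p_{\rm s},1-p_{\rm s}\}-4c(a_{\rm s})\bar B.
\]
Choose $\bar B$ to make this positive. If $B>\bar B$, then similarly $\bar\E\theta_m\ge\frac12g(a_{\rm w})\min\{a_{\rm w},1-a_{\rm w}\}-KM^{-1/2}$. Lemma \ref{lem:drift} therefore gives, for every search query,
\begin{equation}\label{contract}
\bar\E\Delta B\le-\kappa B,\qquad\bar\E\Delta\Psi\ge\kappa\|\pi\|_2^2.
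\end{equation}
By Jensen's inequality, also $\bar\E\Delta\sqrt B\le-\kappa\sqrt B/2$. Every query has $\Delta\sqrt B\le0\le\Delta\Psi$, and both functionals are bounded. Hence
\begin{equation}\label{sum}
\E\sum_{\text{search queries}}\big(\sqrt B+\|\pi\|_2^2\big)\le K.
\end{equation}

Since $0<p_{\rm s}<1$, the optimality conditions for capacity give $D(W_x^{a_{\rm s}}\|W_{p_{\rm s}}^{a_{\rm s}})=C$ for both $x$. By \eqref{gold} and data processing,
\[
I(a_{\rm s},p)=C-D(W_p^{a_{\rm s}}\|W_{p_{\rm s}}^{a_{\rm s}})\ge C-\frac{(p-p_{\rm s})^2}{p_{\rm s}(1-p_{\rm s})}.
\]
Entropy on a finite alphabet is H\"older continuous of order $1/2$, so $I(a,p)\ge I(a_{\rm s},p)-K|a-a_{\rm s}|^{1/2}$. When $B\le\bar B$, we have $\bar\E(p-p_{\rm s})^2\le\|\pi\|_2^2+B^2$. Together with \eqref{size}, these bounds give
\[
\bar\E I(a,p)\ge C-K\big(\sqrt B+\|\pi\|_2^2\big).
\]
The same holds trivially for $B>\bar B$ after enlarging $K$. The entropy $H$ can fall by at most $L$, so \eqref{sum} yields $\E N_{\rm s}\le L/C+K$.

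\subsection{Confirmation Queries}
Here $1/L<r<1/2$ and $B\le L^{-3}$. Let $m$ be the most likely cell.

Suppose first that the channel is regular. The cells labelled $1-x_{\rm c}$ have probability at least $r-B\ge r/2$. By Lemma \ref{lem:drift} and \eqref{size}, $\bar\E\Delta\Psi\ge r\,\bar\E g(a)^2/32\ge\kappa r$. So the expected sum of $r$ over all confirmation queries is at most $K$. Next, $|p-x_{\rm c}|\le r$ and $|p_m-(1-x_{\rm c})|\le B/r\le L^{-2}$. By \eqref{lip},
\[
\bar\E\Delta G\ge\bar\E D(P\|P_m)\ge C_1-K(r+L^{-2}).
\]
Search queries have $\Delta G\ge0$. One response reduces $r$ by a factor of at most $e^b$, so $0\le G\le\log L+b+2$ up to and including the stopping time. Hence $(C_1-KL^{-2})\E N_{\rm c}\le\log L+K$, which gives $\E N_{\rm c}\le(\log L)/C_1+K$.

Suppose now that the channel is singular. Some $y$ satisfies $w:=W_{x_{\rm c}}^{a_{\rm c}}(y)>0=W_{1-x_{\rm c}}^{a_{\rm c}}(y)$. By \eqref{size}, $|a-a_{\rm c}|\le4L^{-3}$ with probability at least $1/2$. In that case $P(y)\ge w/4$ and $\sum_{j\ne m}\pi_jW_{x_j}^a(y)\le B+KL^{-3}$. The response $y$ then makes $r\le KL^{-3}\le1/L$. Each confirmation query thus ends the algorithm with probability at least $w/8$, and $\E N_{\rm c}\le8/w$.

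\subsection{Excess-Resolution Probability}
Let $\sigma$ be the first time at which $r<1/2$, and let $n=\lfloor L/2\rfloor$. Freeze $\pi$ when the algorithm stops. Since $\sum_y\max_m\pi_mW_{x_m}^a(y)\le2\max_m\pi_m$, the mean of $\max_m\pi_m$ at time $t$ is at most $2^t/M$. Thus $\Pr\{\sigma\le n\}\le2^{n+2}/M$.

By \eqref{contract}, $\E[B_n\one\{\sigma>n\}]\le(1-\kappa)^n$. The maximal inequality for the supermartingale $B_t$ now bounds the probability of an abort by
\[
2^{n+2}/M+L^3(1-\kappa)^n\le1/L.
\]
The algorithm therefore outputs a wrong cell with probability at most $2/L$, after at most $\lambda+K$ queries on average. Skip it altogether with probability $\varepsilon-2/L$. The resulting procedure has excess-resolution probability at most $\varepsilon$ and mean length at most $(1-\varepsilon+2/L)(\lambda+K)=(1-\varepsilon)\lambda+O(1)$.

\section{Converse Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{app:conv}
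Fix an $(l,d,\delta,\varepsilon)$-procedure with $\delta$ small, and let $S$ be uniform. Put $k=\lfloor1/(3\delta)\rfloor$ and $M=k^d$, so that again $L-K\le\log M\le L$. Write $kS=V+U$, where $V\in\{0,\dots,k-1\}^d$ and $U\in[0,1)^d$ are independent and uniform.

Let $\pi$ at time $t$ be the posterior of $V$ given $(U,\Omega,Y^t)$. Lemma \ref{lem:drift} applies to the $t$-th query with $a=a_t$ and $x_m=\one\{(m+U)/k\in\calA_t\}$. The points $(m+U)/k$ are at least $3\delta$ apart, so $U$ and an estimate within $\delta$ of $S$ determine $V$. Hence $\E r_\tau\le\varepsilon$. Fano's inequality reads $H\le\log2+rL$, so
\begin{equation}\label{fano}
C\,\E\tau\ge\log M-\E H_\tau\ge(1-\varepsilon)L-K.
\end{equation}
This proves the lower bound in \eqref{goal} for singular channels. In the rest of this appendix the channel is regular.

\subsection{A Bound for a Single Query}
Call $(\alpha,\beta,\gamma)\ge0$ \emph{feasible} if, for all $a,p,x$,
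\[
\alpha I(a,p)+\gamma J(a,p)\le1\quad\text{and}\quad\beta D_x(a)+\gamma J(a,x)\le1.
\]
The entries of a feasible triple are at most $1/C$. Define the slack of a query by
\[
\xi=\big(1-\alpha I(a,p)-\gamma J(a,p)\big)\one\{r\ge1/2\}\ge0.
\]

\begin{lemma}\label{lem:step}
For every feasible triple, every posterior and every query,
\[
\alpha I(a,p)+\beta\Delta G+\gamma J(a,p)+\xi\le1+K\Delta\Psi.
\]
\end{lemma}
\begin{IEEEproof}
If $\pi_j\le1/2$, then \eqref{comp} gives $D(P\|P_j)\le4e^{2b}(1-\pi_j)D(P_j\|P)$. All such indices together contribute at most $K\Delta\Psi$ to $\Delta G$. This settles the case $r\ge1/2$.

Otherwise exactly one index $m$ has $\pi_m=1-r>1/2$. Write $x=x_m$. Convexity of the divergence, linearity of $J$ in $p$, and \eqref{gold} give, respectively,
\begin{align*}
D(P\|P_m)&\le\pi_mD(W_x^a\|P_m)\le\pi_mD_x(a),\\
J(a,p)&=\pi_mJ(a,x)+rJ(a,p_m),\\
I(a,p)&=rI(a,p_m)+rD(P_m\|P)+\pi_mD(W_x^a\|P).
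\end{align*}
Now $rD(P_m\|P)\le\Delta\Psi$. By \eqref{mix} and \eqref{comp},
\[
\pi_mD(W_x^a\|P)\le\pi_m\chi^2(W_x^a\|P)=\frac{r^2}{\pi_m}\chi^2(P_m\|P)\le2e^b\Delta\Psi.
\]
The left side of the claim is therefore at most
\[
\pi_m\big[\beta D_x(a)+\gamma J(a,x)\big]+r\big[\alpha I(a,p_m)+\gamma J(a,p_m)\big]+K\Delta\Psi.
\]
Both brackets are at most $1$.
\end{IEEEproof}

Sum Lemma \ref{lem:step} up to $\tau$. Optional stopping applies because $\E\tau<\infty$ and, for fixed $M$, all increments are bounded. The $\Psi$ terms contribute at most $K$ in total. Initially $G\le2$, and $J(a,p)$ is the conditional mean of $J(a_t,X_t)$. Thus, for every feasible triple,
\begin{equation}\label{master}
\E\tau\ge\alpha(L-\E H_\tau)+\beta\,\E\log\frac1{r_\tau}+\gamma\,\E\sum_{t\le\tau}J(a_t,X_t)+\E\sum_{t\le\tau}\xi_t-K.
\end{equation}

\subsection{Converse of Theorem \ref{thm2}}
We bound the third term of \eqref{master} by a change of measure, as in sequential hypothesis testing \cite{chernoff}. Let $S'$ be uniform on the cube and independent of $(S,\Omega)$. Let $\bbP$ and $\bbP'$ be the laws of $(S,S',\Omega,Y^\tau)$ when the oracle answers for $S$ and for $S'$, respectively. Under $\bbP$, the point $S'$ is independent of the whole run, so $X_t'=\one\{S'\in\calA_t\}$ is $\Bern(a_t)$ given the run. By the chain rule,
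\[
D(\bbP\|\bbP')=\E\sum_{t\le\tau}\one\{X_t\ne X_t'\}D_{X_t}(a_t)=\E\sum_{t\le\tau}J(a_t,X_t).
\]

Let $\calE=\{\|\hat S-S\|\le\delta,\ \|S-S'\|>2\delta\}$. Then $\bbP(\calE)\ge(1-\varepsilon)(1-(4\delta)^d)$. On $\calE$ the estimate misses $S'$ by more than $\delta$, and under $\bbP'$ the point $S$ is independent of $(S',\hat S)$. Hence $\bbP'(\calE)\le\varepsilon(2\delta)^d$. By data processing and $L+\Lambda\le2\delta^{-d}$,
\[
D(\bbP\|\bbP')\ge\bbP(\calE)\log\frac1{\bbP'(\calE)}-\log2\ge(1-\varepsilon)(L+\Lambda)-K.
\]
Jensen's inequality gives $\E\log(1/r_\tau)\ge\Lambda$. With \eqref{fano} and \eqref{master}, we obtain
\begin{equation}\label{dual}
l\ge(1-\varepsilon)\big(\alpha L+\beta\Lambda+\gamma(L+\Lambda)\big)-K.
\end{equation}

Let $z=(L,\Lambda,L+\Lambda)$ and $T=T(L,\Lambda)$. By the minimax theorem,
\[
\frac1T=\max_{v\in\calR}\min_i\frac{v_i}{z_i}=\min_w\max_{v\in\calR}\sum_i\frac{w_iv_i}{z_i},
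\]
where $w$ ranges over probability vectors. For a minimizing $w$, the triple $(Tw_i/z_i)_{i=1}^3$ is feasible and has inner product $T$ with $z$. So \eqref{dual} gives $l\ge(1-\varepsilon)T-K$.

\subsection{Converse of Theorem \ref{thm1} for Regular Channels}
Apply \eqref{master} with the feasible triple $(1/C,1/C_1,0)$. This gives $l\ge(1-\E r_\tau)\lambda+\E\Xi-K$, where, with $r$ and $H$ evaluated at time $\tau$,
\[
\Xi=\frac{rL-H}C+\frac{\log(1/r)-(1-r)\log L}{C_1}+\sum_{t\le\tau}\xi_t.
\]
It suffices to show that $\E\Xi\ge-K$. For this we show that Fano's inequality is loose unless the procedure stops early or wastes queries. Yavas \cite{yavas} used a R\'enyi entropy of order close to one for a similar purpose. We use $B$, which corresponds to order $1/2$.

Call a query \emph{good} if $I(a,p)\ge C/2$. We have $I(a,p)\le h(p)$ and $I(a,p)\le\max_xD_x(a)\le bg(a)$. So a good query has $\theta_m\ge g(a)\min\{p,1-p\}\ge\kappa$ for all $m$. By Lemma \ref{lem:drift}, there is a constant $\rho\in(0,1)$ such that $B_t\rho^{-N_t}$ is a supermartingale, where $N_t$ counts the good queries up to time $t$.

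Let $n=\lfloor L/(2b)\rfloor$. The event $\{N_\tau\ge n/2,\ B_\tau>\rho^{n/4}\}$ has probability at most $\rho^{n/4}$. The first two terms of $\Xi$ always sum to at least $-K\log L$, so this event contributes at least $-K$ to $\E\Xi$. Up to time $n$ we have $\max_m\pi_m\le e^{bn}/M\le Ke^{-L/2}$. Outside the event just considered, one of three cases occurs.

\emph{Case 1: $\tau\le n$.} Then $1-r\le Ke^{-L/2}$, so $\Xi\ge-K$.

\emph{Case 2: $\tau>n$ and $N_\tau<n/2$.} At least $n/2$ of the first $n$ queries have $\xi_t\ge1/2$. So $\Xi\ge n/4-K\log L\ge0$ for large $L$.

\emph{Case 3: $B_\tau\le\rho^{n/4}$.} Let $m$ be the most likely index. By Jensen's inequality,
\[
\sum_{j\ne m}\pi_j\log\frac1{\pi_j}\le2r\log\frac{\sum_{j\ne m}\sqrt{\pi_j}}r\le rL+2r\log B_\tau+2r\log\frac1r.
\]
Hence $H\le rL-\kappa rL+2$, and
\[
\Xi\ge\frac{\kappa rL-2}C-\frac{\log(rL)}{C_1}.
\]
The right side is bounded below as a function of $rL>0$.

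Thus $\E\Xi\ge-K$, which completes the proof of \eqref{goal} and of Theorem \ref{thm1}.

\section{Achievability Proof of Theorem \ref{thm2} and Proof of Corollary \ref{cor}}\label{app:ach2}
\subsection{Achievability of Theorem \ref{thm2}}
Let $n=L+\Lambda$ and $\omega=K_0\sqrt{n\log n}$, where $K_0\ge1$ is chosen below. By taking $\delta_0$ small we may assume that $n$ is large and $\omega\le n$. In Algorithm \ref{alg2} take $\varepsilon_1=\varepsilon/n$ and $k=\min\{M,\lceil n\rceil\}$. Since $n\le2\delta^{-d}\le2^{d+1}M$, we have $k\ge\kappa n$.

Decompose a vector that attains $T(L+\omega,\Lambda+\omega)$ into the two types in \eqref{modes}, and round the two durations up. This gives $n_1,n_2$ and finitely supported $\mu_1,\mu_2$ with
\begin{equation}\label{design}
n_1\E_{\mu_1}I\ge L+\omega,\qquad n_2\E_{\mu_2}D_x(a)\ge\Lambda+\omega,\qquad n_1\E_{\mu_1}J+n_2\E_{\mu_2}J\ge n+2\omega.
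\end{equation}
By subadditivity, $n_1+n_2\le T(L,\Lambda)+\omega T(1,1)+2\le2nT(1,1)+2$.

Consider one round. Let $v$ be the cell of the target and $\ell(m)$ the current likelihood of cell $m$. Let $O$ be the sum of $\ell(m)/\ell(v)$ over the other cells of the block of $v$. If there are none, all claims about $O$ below are trivial. With probability at least $1-K/n$, Stage 0 selects the block of $v$ as in Lemma \ref{lem:loc}; condition on this. All cells of any other block $j$ then share one ratio $\rho_j=\ell(m)/\ell(v)$ throughout the round. After Stage 0 we have $\rho_j\le1$ and $O\le e^L$.

In Stages 1 and 2, the actual size $a_t$ and the drawn value $a$ satisfy $\E|a_t-a|\le2/k+k^{-1/2}\le K/\sqrt n$, conditionally on the past. Each of $\log O$ and $\log\rho_j$ has increments of the form
\[
\log\big(W_q^{a_t}(Y_t)/W_{X_t}^{a_t}(Y_t)\big)\in[-b,b].
\]
For $\rho_j$, the number $q$ is the label of block $j$. For $O$, it is the likelihood-weighted average of the labels of the other cells in the block of $v$. By \eqref{lip}, the conditional mean of the increment is at most $-\E D(W_{X_t}^a\|W_q^a)+K/\sqrt n$.

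Given the past and the drawn pair, $q$ is independent of $X_t$. For $\rho_j$, the expected divergence is therefore $\E_{\mu_i}J$ in Stage $i$, provided in Stage 2 that $v$ was selected. For $O$, it is at least $\E_{\mu_1}I$ in Stage 1, by \eqref{gold}. It equals $\E_{\mu_2}D_x(a)$ in Stage 2 if $v$ was selected.

Apply Azuma's inequality in each stage to these at most $k$ processes. With probability at least $1-1/n$, none of them falls short of its nominal decrease in that stage by more than $K_1\sqrt{n\log n}$. Here $K_1$ does not depend on $K_0$, and we choose $K_0\ge4K_1$. On these events, \eqref{design} gives $O<1$ after Stage 1, so $v$ is selected. After Stage 2 it gives $O\le e^{-\Lambda-\omega}$ and $\rho_j\le e^{-L-\Lambda-\omega}$. Hence
\[
\sum_{m\ne v}\frac{\ell(m)}{\ell(v)}\le O+M\max_j\rho_j\le2\varepsilon e^{-\omega}\le\varepsilon_1.
\]
A round thus ends in acceptance with probability at least $1-K/n$.

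Because of the random permutation, the probabilities of correct and of wrong acceptance in a round do not depend on $v$. By the acceptance rule, the latter is at most $\varepsilon_1$ times their sum. Rounds are independent given $v$, so the final error probability is at most $\varepsilon_1$ for every target. Finally, skip the algorithm with probability $\varepsilon-\varepsilon_1$. The mean number of queries is at most
\[
\Big(1-\varepsilon+\frac1n\Big)\frac{T(L,\Lambda)+K\omega}{1-K/n}\le(1-\varepsilon)T(L,\Lambda)+K\sqrt{n\log n}.
\]

\subsection{Proof of Corollary \ref{cor}}
The third coordinate is at most $E_0$ on $\calR$, and $D_x(a)\ge J(a,x)$. Hence $T(0,E)=E/E_0<1$. The function $T(\cdot,E)$ is continuous, convex and unbounded. It therefore equals $1$ at a single point $R(E)>0$, and $|T(R,E)-1|\ge(1-E/E_0)|R/R(E)-1|$. The expansion follows from Theorem \ref{thm2} with $\Lambda=lE$ and $L=lR(E)\pm K'\sqrt{l\log l}$, for $K'$ large.

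On $\calR$ we have $v_1/C+v_2/C_1\le1$, so $T(R,E)\ge R/C+E/C_1$. Spending time $R/C$ at $(a_{\rm s},p_{\rm s})$ and time $E/C_1$ at $(a_{\rm c},x_{\rm c})$ attains this bound whenever
\[
RJ(a_{\rm s},p_{\rm s})/C+EJ(a_{\rm c},x_{\rm c})/C_1\ge R+E.
\]
Since $J(a_{\rm s},p_{\rm s})>C$, this holds for small $E/R$. If $E_0=C_1$, we can choose $(a_{\rm c},x_{\rm c})$ with $J(a_{\rm c},x_{\rm c})=C_1$, and then it always holds. If $E_0<C_1$, then $R(E)\le E_0-E<C(1-E/C_1)$ for $E$ near $E_0$. Finally, $E_0=C_1$ exactly when $D_1(0)=C_1$ or $D_0(1)=C_1$.

\section{Proof of Theorem \ref{thm3}}\label{app:quad}
Write $s_0=1-R/\log2$ and $\delta=e^{-lR/d}$.

\subsection{A Control Problem}
\begin{lemma}\label{lem:control}
The function $F$ is well defined, smooth, increasing in both arguments and homogeneous of degree two. For measurable $p:[0,s]\to[0,1]$ and $\zeta(t)=\zeta+\int_0^th(p(w))\,dw$,
\[
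\int_0^sp(t)\zeta(t)\,dt\le F(\zeta,s).
\]
Equality holds for a continuous $p$ with $1/2<p(t)<1$ on $[0,s)$.
\end{lemma}
\begin{IEEEproof}
We have $pz+h(p)\le\phi(z)$, with equality at $p=\phi'(z)$. In particular $\phi-z\phi'=h(\phi')>0$. So $\zeta/s=z/(\phi(z)\Gamma(z))$ has a positive derivative in $z$ and maps $(0,\infty)$ onto itself. Thus $(u,z)$ is unique and smooth in $(\zeta,s)$, and homogeneity is clear.

Differentiating \eqref{F} gives
\[
dF=u\Big(\Gamma+\frac z{\phi^2}\Big)du-\frac{u^2z\phi'}{\phi^3}\,dz=\frac u\phi\,d\zeta+u\,ds.
\]
Hence, with $(u,z)$ evaluated at $(\zeta(t),s-t)$, for almost every $t$,
\[
\frac d{dt}F(\zeta(t),s-t)=\frac u{\phi(z)}\big(h(p(t))-\phi(z)\big)\le-p(t)\zeta(t).
\]
As $t\to s$, we have $z\to\infty$ while $u$ stays bounded, so $F\to0$. Integration proves the inequality.

For equality, keep $u$ at its initial value, define $z(t)$ by $u\Gamma(z(t))=s-t$, and set $p(t)=\phi'(z(t))$ and $p(s)=1$. Then $\dot z=\phi^2/u$, so $uz/\phi(z)$ has derivative $h(p(t))$ and equals $\zeta(t)$. The last displayed inequality is then an equality.
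\end{IEEEproof}

\subsection{Achievability}
Fix $s\in(0,s_0)$ and $0<E<F(R,s)$. Let $p(\cdot)$ and $\zeta(\cdot)$ be optimal for $F(R,s)$. Cut the cube into $M=2^{d\lceil\log_2(1/\delta)\rceil}$ equal cubic cells, grouped into $k=2^{\lceil2\log_2l\rceil}$ equal blocks. A round has three stages.

First, select a block by Lemma \ref{lem:loc}. Second, bisect its set of cells repeatedly, trusting each response, until one cell $\calZ_0$ remains.

Third, for $t=1,\dots,\lfloor ls\rfloor$, query a subset $\calA_t$ of $\calZ_{t-1}$ of relative measure $p_t=p((t-1)/l)$. Set $\calZ_t=\calA_t$ if $Y_t=1$, and $\calZ_t=\calZ_{t-1}\setminus\calA_t$ otherwise. All cuts are made along the first coordinate, after one uniformly random cyclic shift of that coordinate within the cell (a dither, as in \cite{kaspi}). Accept $\calZ_0$ if
\[
Z:=\sum_tY_t\log(1/|\calA_t|)\ge l^2E,
\]
and otherwise start a new round.

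For large $l$, the last two stages contain at most $l$ queries, each of size at most $l^{-2}$. With probability at least $1-1/l$ they coincide with a noiseless run. In a noiseless run from the correct block, the third-stage responses are independent $\Bern(p_t)$ variables. The increments of $-\log|\calZ_t|$ are then independent, with means $h(p_t)$ and bounded variances. By Kolmogorov's inequality, $-\log|\calZ_t|=l\zeta(t/l)+o(l)$ in probability, uniformly in $t$. Since $\calA_t=\calZ_t$ whenever $Y_t=1$, we get $Z/l^2\to F(R,s)$ in probability.

A round therefore ends in acceptance with probability $1-o(1)$, uniformly in the target. The mean number of queries is at most $l(R/\log2+s+o(1))\le l$.

If the target is outside $\calZ_0$, all true answers in the third stage are $0$. Each accepted response string then has probability at most $\prod_{t:y_t=1}\nu|\calA_t|\le e^{-l^2E}$, and there are at most $2^l$ strings. The overall excess-resolution probability is thus at most $2^{l+1}e^{-l^2E}$. Now let $E\uparrow F(R,s)$ and $s\uparrow s_0$.

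\subsection{Converse}
Fix $\eta>0$ and an $(l,d,\delta,\varepsilon)$-procedure, and let $S$ be uniform. Put $n=\lceil(1+\eta)l\rceil$ and $\eta'=\eta/(1+\eta)$. Markov's inequality gives $\Pr\{\tau\le n\}\ge\eta'$. We may assume $\varepsilon\le\eta'/2$, since otherwise there is nothing to prove. Continue every run to time $n$ by querying the whole cube after $\tau$.

Let $\calG_t$ be generated by $(\Omega,X^t,Y^t)$. Let $\calZ_t$ be the set of points whose true answers to $\calA_1,\dots,\calA_t$ agree with those of $S$, and let $\zeta_t=-\log|\calZ_t|$. Given $\calG_t$, the target is uniform on $\calZ_t$. Given $\calG_{t-1}$, the answer $X_t$ is $\Bern(p_t)$ with $p_t=|\calA_t\cap\calZ_{t-1}|/|\calZ_{t-1}|$. The increment $\zeta_t-\zeta_{t-1}\ge0$ has conditional mean $h(p_t)$ and bounded second moment. It exceeds $2\log n$ with probability at most $2n^{-2}$.

Let $\sigma$ be the first time at which $\zeta_t\ge lR-l^{2/3}$, or $n$ if that is earlier. Given $\calG_\sigma$, draw $S'$ uniformly from $\calZ_\sigma$, independently of $S$ and the rest of the run. Put $X_t'=\one\{S'\in\calA_t\}$. For $t>\sigma$, let
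\[
q_t=\Pr\{X_t\ne X_t'\mid\calG_{t-1},S'\}\in\{p_t,1-p_t\}.
\]
Each of the following three events has probability $1-o(1)$, uniformly over procedures.
\begin{enumerate}
\item $\|S-S'\|>2\delta$. Indeed, the conditional probability of failure is at most $(4\delta)^de^{\zeta_\sigma}$, and $\zeta_\sigma\le lR-l^{2/3}+2\log n$ with probability at least $1-2/n$.
\item No query with $\sigma<t\le n$ and $|\calA_t|<n^{-2}e^{-\zeta_\sigma}$ contains $S'$. These queries are conditionally independent of $S'$ given $\calG_\sigma$, so the failure probability is at most $1/n$.
\item The martingales $\zeta_t-\sum_{i\le t}h(p_i)$ and $\sum_{\sigma<i\le t}(\one\{X_i\ne X_i'\}-q_i)$ stay within $\pm l^{2/3}$ up to time $n$. This follows from Doob's inequality, since their variances are $O(n)$.
\end{enumerate}

Let $\calE$ be the intersection of these events with $\{\tau\le n,\ \|\hat S-S\|\le\delta\}$. For large $l$ it has probability at least $\eta'/4$. We claim that, on $\calE$,
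\begin{equation}\label{evid}
\sum_{\sigma<t\le n:\,X_t\ne X_t'}\log\frac1{\nu|\calA_t|}\le l^2F(R,s_0+\eta)+o(l^2).
\end{equation}

This is trivial if $\sigma=n$, so suppose that $\sigma<n$. If $X_t=1$, then $\calZ_t\subseteq\calA_t$. If $X_t'=1$, the second event applies. Either way, $\log(1/|\calA_t|)\le\zeta_t+2\log n$.

The third event gives $\zeta_\sigma=lR+o(l)$ and $\sigma\ge lR/\log2-o(l)$. Since $h(q_i)=h(p_i)$, it also gives $\zeta_t=lR+\sum_{\sigma<i\le t}h(q_i)+o(l)$ for $t>\sigma$. The sequence $\zeta_t$ is nondecreasing and $O(l)$. Summation by parts therefore lets us replace $\one\{X_t\ne X_t'\}$ by $q_t$ at a cost of $O(l^{5/3})$. So the left side of \eqref{evid} is at most
\[
\sum_{\sigma<t\le n}q_t\Big(lR+\sum_{\sigma<i\le t}h(q_i)\Big)+o(l^2)\le F(lR,n-\sigma)+o(l^2),
\]
by Lemma \ref{lem:control} applied to the step function with values $q_t$. Homogeneity, monotonicity and continuity of $F$ give \eqref{evid}.

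Finally, let $\bbP'$ be the law of $(S,S',\Omega,Y^n)$ when the oracle answers for $S'$ instead of $S$ after time $\sigma$. The points $S$ and $S'$ are exchangeable given $\calG_\sigma$. Under $\bbP'$, the triple $(S',\Omega,Y^n)$ is therefore an ordinary run with a uniform target. On $\calE$ the estimate misses $S'$ by more than $\delta$, so $\bbP'(\calE)\le\varepsilon$.

Each time with $X_t\ne X_t'$ contributes a factor of at least $\nu|\calA_t|$ to the likelihood ratio of $\bbP'$ to the original law, and every other time contributes $1$. By \eqref{evid},
\[
\varepsilon\ge\frac{\eta'}4\exp\big(-l^2F(R,s_0+\eta)-o(l^2)\big).
\]
Letting $l\to\infty$ and then $\eta\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{renyi} A. R\'enyi, ``On a problem of information theory,'' \emph{MTA Mat. Kut. Int. Kozl. B}, vol. 6, pp. 505--516, 1961.
\bibitem{jedynak} B. Jedynak, P. I. Frazier, and R. Sznitman, ``Twenty questions with noise: Bayes optimal policies for entropy loss,'' \emph{J. Appl. Probab.}, vol. 49, no. 1, pp. 114--136, 2012.
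\bibitem{kaspi} Y. Kaspi, O. Shayevitz, and T. Javidi, ``Searching with measurement dependent noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, pp. 2690--2705, 2018.
\bibitem{burnashev} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Peredachi Inf.}, vol. 12, no. 4, pp. 10--30, 1976.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, pp. 4903--4925, 2011.
\bibitem{yavastan} R. C. Yavas and V. Y. F. Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 5, pp. 3271--3286, 2025.
\bibitem{yang} H. Yang, M. Pan, A. Antonini, and R. D. Wesel, ``Sequential transmission over binary asymmetric channels with feedback,'' arXiv:2111.15042, 2021.
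\bibitem{yavas} R. C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{nj} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, no. 6, pp. 2703--2738, 2013.
\bibitem{chiu} S.-E. Chiu and T. Javidi, ``Low complexity sequential search with size-dependent measurement noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 9, pp. 5731--5748, 2021.
\bibitem{zh} L. Zhou and A. Hero, ``Achievable resolution limits for the noisy adaptive 20 questions problem,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 784--789, arXiv:2105.00265.
\bibitem{zhj} L. Zhou and A. O. Hero, ``Resolution limits for the noisy non-adaptive 20 questions problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 4, pp. 2055--2073, 2021.
\bibitem{sun} C. Sun and L. Zhou, ``Privacy-resolution tradeoff for adaptive noisy twenty questions estimation,'' arXiv:2601.16825, 2026.
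\bibitem{yi} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, pp. 729--733, 1979.
\bibitem{njw} M. Naghshvar, T. Javidi, and M. Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 4, pp. 2148--2164, 2015.
\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, no. 3, pp. 755--770, 1959.
\end{thebibliography}
\end{document}
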